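\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Ba}{\mathbb{B}}
\newcommand{\RR}{\mathcal{R}}

\begin{document}
\title{\textbf{Convexity of the joint range of $m$ simultaneously diagonalizable quadratic functions and its consequences for optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f_1,\ldots,f_m$ be quadratic functions on $\R^n$, with arbitrary linear terms, whose quadratic parts are simultaneously diagonalizable via congruence (SDC). For every $m$, we characterize the convexity of their joint range, enlarged by a pointed polyhedral cone, in two settings. Over an ellipsoid whose matrix is diagonalized by the same congruence, convexity is equivalent to an eigenvector condition, and it holds exactly up to an explicit critical radius. Over $\R^n$, if some combination of the quadratic parts with coefficients in the dual cone is positive definite, convexity is decided by $O(n)$ linear programs. In both settings the criterion tells exactly when the $\mathcal S$-lemma and the second-order cone relaxation are lossless for all right-hand sides. When $m$ is part of the input, testing convexity over an ellipsoid is coNP-hard, and testing it over $\R^n$ without the definiteness assumption is NP-hard.
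\end{abstract}

\section{Introduction}

Let $Q_1,\ldots,Q_m$ be $n\times n$ real symmetric matrices, let $q_1,\ldots,q_m\in\R^n$, and put
$$f_i(x)=x^TQ_ix+q_i^Tx,\qquad F=(f_1,\ldots,f_m)^T,\qquad Q(\lambda)=\sum_i\lambda_iQ_i .$$
Let $K\subset\R^m$ be a pointed cone generated by nonzero vectors $k_1,\ldots,k_p$, $p\ge0$, and let $K^*=\{\lambda:\lambda^Tk\ge0\ \forall k\in K\}$. We study the convexity of
$$\RR(X)=F(X)+K,\qquad X\subset\R^n .$$
For $K=\{0\}$ this is the joint range. For $K=\R^p_+\times\{0\}^{m-p}$ it is the set of right-hand sides for which a system of $p$ quadratic inequalities and $m-p$ quadratic equations is solvable in $X$. Its convexity is the usual source of strong duality in quadratically constrained quadratic programming (QCQP).

Nguyen, Nguyen, Le and Sheu \cite{NNLS} showed how to decide whether $Q_1,\ldots,Q_m$ are simultaneously diagonalizable via congruence (SDC). Their motivation was that SDC forms have a convex joint range for every $m$. Linear terms destroy this property. They closed their paper by pointing to the non-homogeneous joint ranges over $\R^n$ and over the sphere, and asked what can be said under SDC even for three functions. A short review will place this question.

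Dines \cite{Dines} proved convexity for two forms over $\R^n$, and Brickman \cite{Brickman} over the sphere when $n\ge3$. Polyak \cite{Polyak98} treated three forms, or two non-homogeneous functions, with a positive definite combination. The case of two functions is now completely understood \cite{FBO,WSN}, and the case of three forms with $K=\R^3_+$ was studied recently in \cite{HN}. For general $m$, recognizing convexity is NP-hard \cite{RG}, and two kinds of sufficient conditions are in use.
\begin{itemize}
\item The first kind rules out degenerate minimizers of the combinations $\lambda^TF$. It includes the conditions of Gutkin, Jonckheere and Karow \cite{GJK}, Sheriff's description of convexity that is stable under perturbation \cite{Sheriff}, and the small ball theorems of Polyak \cite{Polyak01} and Dymarsky \cite{Dymarsky}.
\item The second kind allows degeneracy, but asks for a null vector of the Lagrangian Hessian that is well placed with respect to the linear terms. See \cite{JL,HK} for trust region problems with linear constraints, and \cite{BH,BY,WK,Locatelli} for related tests on diagonal QCQPs.
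\end{itemize}
Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK2} also give necessary and sufficient conditions for a different property, namely that the semidefinite relaxation of one given problem describes the convex hull of its epigraph. To our knowledge, no exact criterion for the convexity of the range of $m$ non-homogeneous SDC functions has been published.

Our main result is such a criterion. Let $E\succ0$, suppose that $\{E,Q_1,\ldots,Q_m\}$ is SDC, and let $X=\{x:x^TEx=r^2\}$, $r>0$. We prove that the following two statements are equivalent:
\begin{itemize}
\item[]$({\rm E_1})$~$\RR(X)$ is convex;
\item[]$({\rm E_2})$~whenever $\lambda\in K^*$ (zero included) and $\lambda^TF$ has more than one minimizer on $X$, the smallest eigenvalue of $E^{-1}Q(\lambda)$ has an eigenvector $v$ with $(q_1^Tv,\ldots,q_m^Tv)^T\in K$.
\end{itemize}
There is no restriction on $m$, $n$ or the linear terms. The theorem joins the two kinds of conditions above: a well placed eigenvector is needed only at the degeneracies that occur at the given radius, and there it is indispensable. Passing from a continuous family of minimizers to convexity is a known idea \cite{GJK,Sheriff}. The new step is to build a continuous family of approximate minimizers when the exact ones are not unique.

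We divide the problem into two cases. Section 2 treats ellipsoids, both the surface and the solid. Section 3 treats $X=\R^n$, where a polynomial-time criterion is obtained if $Q(\lambda)\succ0$ for some $\lambda\in K^*$. Without that assumption we only reduce convexity to a surjectivity question, and we show that the problem is then NP-hard. Section 4 gives the consequences for QCQP.

\medskip\noindent{\bf Notation.} After the congruence we may write
$$F(x)=\sum_{j=1}^n(a_jx_j^2+b_jx_j)=A(x\circ x)+Bx,$$
where $a_j,b_j\in\R^m$ are the columns of $A,B$, and $\circ$ is the entrywise product. Statements on complexity refer to rational data given in this form. We write $\R^J$ for the space of vectors supported in $J\subset\{1,\ldots,n\}$. Two simple facts are used repeatedly. First, $F(x+u)=F(x)+F(u)$ if $x$ and $u$ have disjoint supports. Second, the minimizers of a linear function over a convex set form a convex set.

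\section{The convexity problem over an ellipsoid}

We choose the congruence so that $E=I$, and write $\Sp_r$ and $\Ba_r$ for the sphere and the closed ball of radius $r$. Lemma \ref{trs} describes the minimizers of $\lambda^TF$, and Lemma \ref{nec} proves necessity. For sufficiency, Lemmas \ref{tilt} and \ref{select} construct approximate minimizers that depend continuously on $\lambda$, and Lemma \ref{fix} applies Brouwer's theorem to them.

For $\alpha,\beta\in\R^n$ with $\min_j\alpha_j=0$, define
$$\rho(\alpha,\beta)=\min\{\|x\|:\ 2\alpha\circ x+\beta=0\},$$
with $\rho=+\infty$ if the equation has no solution. The first lemma is classical \cite{MS}.

\begin{lem}\label{trs}
Let $\varphi(x)=\sum_j(\alpha_jx_j^2+\beta_jx_j)$, $J=\{j:\alpha_j=0\}$ and $\rho=\rho(\alpha,\beta)$. If $\rho\ge r$, then $\varphi$ has a unique minimizer on $\Sp_r$. If $\rho<r$, its minimizers on $\Sp_r$ form the set $x^0+(\Sp_s\cap\R^J)$, where $x^0$ vanishes on $J$ and $s=\sqrt{r^2-\rho^2}>0$.
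\end{lem}
\begin{proof}
If $\rho<\infty$, the minimizers of the convex function $\varphi$ on $\R^n$ form a set $x^0+\R^J$, with $x^0$ vanishing on $J$ and $\|x^0\|=\rho$. This settles the case $\rho\le r$. Let $\rho>r$, and put $x_j(\theta)=-\beta_j/(2(\alpha_j+\theta))$ for $\theta>0$. The norm of $x(\theta)$ tends to $\rho$ as $\theta\downarrow0$ and to $0$ as $\theta\to\infty$, so it equals $r$ for some $\theta$. This $x(\theta)$ is the unique minimizer of $\varphi+\theta\|\cdot\|^2$ on $\R^n$, hence of $\varphi$ on $\Sp_r$.
\end{proof}

For $\lambda\in\R^m$, put
$$\alpha_j(\lambda)=\lambda^Ta_j-\min_i\lambda^Ta_i,\qquad \beta(\lambda)=B^T\lambda,$$
$$J(\lambda)=\{j:\alpha_j(\lambda)=0\},\qquad \rho(\lambda)=\rho(\alpha(\lambda),\beta(\lambda)).$$
On $\Sp_r$, the function $\lambda^TF$ differs by a constant from the function $\varphi$ with these coefficients.

We call a nonempty index set $J$ {\em free} if $Bv\in K$ for some nonzero $v\in\R^J$, and {\em rigid} otherwise. A nonempty subset of a rigid set is rigid. The {\em critical radius} is
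\begin{equation}\label{rstar}
r^*=\inf\{\rho(\lambda):\ \lambda\in K^*,\ J(\lambda)\hbox{ rigid}\}\in[0,+\infty].
\end{equation}
By Lemma \ref{trs}, statement $({\rm E_2})$ says precisely that $r\le r^*$.

\begin{lem}\label{nec}
If $r>r^*$, then $\RR(\Sp_r)$ is not convex.
\end{lem}
\begin{proof}
Suppose that it is convex. Choose $\lambda\in K^*$ with $\rho(\lambda)<r$ and $J=J(\lambda)$ rigid. By Lemma \ref{trs}, the minimizers of $\lambda^Ty$ over $\RR(\Sp_r)$ form a translate of
$$G=F(\Sp_s\cap\R^J)+(K\cap\lambda^\perp),\qquad s>0.$$
So $G$ is convex. Since $J$ is rigid, $B$ is injective on $\R^J$ and $B(\R^J)\cap K=\{0\}$. As $K$ is pointed, the subspace $B(\R^J)$ misses the polytope ${\rm conv}\{k_1,\ldots,k_p\}$. Separation gives $\eta\perp B(\R^J)$ with $\eta^Tk_l>0$ for all $l$; take $\eta=0$ if $p=0$.

For $u\in\R^J$ we have $\eta^TF(u)=\sum_{j\in J}(\eta^Ta_j)u_j^2$. Let $J'$ consist of the indices $j\in J$ that minimize $\eta^Ta_j$. Then the minimizers of $\eta^Ty$ over $G$ form the set $G'=F(\Sp_s\cap\R^{J'})$, which is therefore convex. The differences $F(u)-F(-u)=2Bu$, $u\in\Sp_s\cap\R^{J'}$, span a space of dimension $|J'|$. So the convex set $G'$ has dimension at least $|J'|$. But $G'$ is a Lipschitz image of a sphere of dimension $|J'|-1$, and its Hausdorff dimension is at most $|J'|-1$. This is a contradiction.
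\end{proof}

For the converse, we first orient all the free sets at once.

\begin{lem}\label{tilt}
There is $g\in\R^n$ such that every free set $J$ has a vector $v^J\in\R^J$ with $Bv^J\in K$ and $g^Tv^J>0$.
\end{lem}
\begin{proof}
For each of the finitely many free sets, choose a nonzero $v^J\in\R^J$ with $Bv^J\in K$. Choose $h$ with $h^Tv^J\ne0$ for all of them. If $Bv^J=0$, change the sign of $v^J$ if necessary so that $h^Tv^J>0$. Since $K$ is pointed, there is $e$ with $e^Tk>0$ for all $k\in K\setminus\{0\}$. Then $g=B^Te+\tau h$ works for small $\tau>0$.
\end{proof}

Let $\Lambda=\{\lambda\in K^*:\|\lambda\|\le1\}$. The next lemma is the key step. We flatten the bottom of the spectrum of $Q(\lambda)$, and then tilt the linear term by a much smaller multiple of $g$.

\begin{lem}\label{select}
Let $0<r<r^*$ and $\gamma>0$. There is a continuous map $x:\Lambda\to\Sp_r$ such that
\begin{equation}\label{approx}
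\lambda^TF(x(\lambda))\le\min_{u\in\Sp_r}\lambda^TF(u)+\gamma\qquad\forall\lambda\in\Lambda .
\end{equation}
\end{lem}
\begin{proof}
Fix $\delta>0$ with $\delta r^2\le\gamma/4$. For $\varepsilon>0$, define
$$\tilde\alpha_j(\lambda)=\max\{\alpha_j(\lambda)-\delta,0\},\qquad \beta^\varepsilon(\lambda)=\beta(\lambda)+\varepsilon g .$$
We claim that, for all sufficiently small $\varepsilon$,
\begin{equation}\label{claim}
\rho(\tilde\alpha(\lambda),\beta^\varepsilon(\lambda))\ge r\qquad\forall\lambda\in\Lambda .
\end{equation}
Otherwise there are $\varepsilon_\nu\downarrow0$, $\lambda^\nu\in\Lambda$ and $x^\nu$ with $\|x^\nu\|<r$ such that
\begin{equation}\label{stat}
2\tilde\alpha(\lambda^\nu)\circ x^\nu+B^T\lambda^\nu+\varepsilon_\nu g=0 .
\end{equation}
Passing to a subsequence, we may assume that $\lambda^\nu\to\bar\lambda\in\Lambda$, that $x^\nu\to\bar x$, and that the set $J=\{j:\alpha_j(\lambda^\nu)\le\delta\}$ does not depend on $\nu$.

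The set $J$ is rigid. Indeed, $\tilde\alpha(\lambda^\nu)$ vanishes on $J$. If $J$ were free, the inner product of \eqref{stat} with $v^J$ would give
$$0=(\lambda^\nu)^TBv^J+\varepsilon_\nu g^Tv^J>0 .$$
If $\alpha_j(\bar\lambda)=0$, then $\alpha_j(\lambda^\nu)\le\delta$ for large $\nu$. Hence $J(\bar\lambda)\subset J$, and $J(\bar\lambda)$ is rigid too.

The limit of \eqref{stat} is $2\tilde\alpha(\bar\lambda)\circ\bar x+\beta(\bar\lambda)=0$. Write $\tilde\alpha_j(\bar\lambda)=t_j\alpha_j(\bar\lambda)$ with $t_j\in[0,1]$. Then $2\alpha(\bar\lambda)\circ(t\circ\bar x)+\beta(\bar\lambda)=0$, so
$$\rho(\bar\lambda)\le\|t\circ\bar x\|\le r<r^* .$$
This contradicts \eqref{rstar} and proves the claim.

Now fix $\varepsilon$ satisfying \eqref{claim} and $\varepsilon\|g\|r\le\gamma/4$. By Lemma \ref{trs}, the function $\sum_j(\tilde\alpha_j(\lambda)x_j^2+\beta^\varepsilon_j(\lambda)x_j)$ has a unique minimizer $x(\lambda)$ on $\Sp_r$. Since the function is continuous in $(\lambda,x)$ and $\Sp_r$ is compact, $x(\lambda)$ is continuous. On $\Sp_r$ this function differs from $\lambda^TF(x)-r^2\min_i\lambda^Ta_i$ by at most $\gamma/2$, which gives \eqref{approx}.
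\end{proof}

The fixed point argument below is the standard one for variational inequalities \cite{HS}.

\begin{lem}\label{fix}
If $0<r<r^*$, then $\RR(\Sp_r)$ is convex.
\end{lem}
\begin{proof}
Let $y\in{\rm conv}\,\RR(\Sp_r)$ and $\gamma>0$. Take $x(\cdot)$ from Lemma \ref{select} and put $w(\lambda)=F(x(\lambda))-y$. For $\lambda\in\Lambda$ we have $\lambda^Ty\ge\min_{\Sp_r}\lambda^TF$, so $\lambda^Tw(\lambda)\le\gamma$.

Let $\Pi$ be the projection onto the compact convex set $\Lambda$. By Brouwer's theorem, $\lambda=\Pi(\lambda+w(\lambda))$ for some $\lambda\in\Lambda$. This means that $(\mu-\lambda)^Tw(\lambda)\le0$ for all $\mu\in\Lambda$. Therefore
$${\rm dist}(-w(\lambda),K)=\max_{\mu\in\Lambda}\mu^Tw(\lambda)=\lambda^Tw(\lambda)\le\gamma,$$
where the first equality follows from the orthogonal decomposition of $w(\lambda)$ along $K^*$ and its polar cone $-K$. So $y$ is within distance $\gamma$ of $\RR(\Sp_r)$. This set is closed and $\gamma$ is arbitrary, so it contains $y$.
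\end{proof}

We arrive at the main result.

\begin{thm}\label{main}
Suppose that $E\succ0$ and $\{E,Q_1,\ldots,Q_m\}$ is SDC, and use coordinates in which $E=I$ and all $Q_i$ are diagonal. Let $r>0$.
\begin{itemize}
\item[(i)] $\RR(\Sp_r)$ is convex if and only if $r\le r^*$. That is, $({\rm E_1})$ and $({\rm E_2})$ are equivalent.
\item[(ii)] $\RR(\Ba_r)$ is convex if and only if
$$r\le\inf\{\rho(\lambda):\ \lambda\in K^*,\ J(\lambda)\hbox{ rigid},\ \min_j\lambda^Ta_j<0\}.$$
\end{itemize}
\end{thm}
\begin{proof}
For (i), only $r=r^*$ remains. As $s\uparrow r$, the convex sets $\RR(\Sp_s)$ converge in Hausdorff distance to the closed set $\RR(\Sp_r)$, which is therefore convex.

For (ii), add a variable $x_0$ with $a_0=b_0=0$. The range of the new map on the sphere of radius $r$ in $\R^{n+1}$ is $F(\Ba_r)$. If $\min_{j\ge1}\lambda^Ta_j\ge0$, the new set $J(\lambda)$ contains the index $0$ and is free. Otherwise, $J(\lambda)$ and $\rho(\lambda)$ are the same as for $F$. Now apply (i).
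\end{proof}

\begin{rem}\rm
Let $f_1=-x_1^2+2x_3^2+x_2$, $f_2=x_1$ and $K=\{0\}$. The free sets are those containing the index $3$. So $J(\lambda)$ is rigid only if $\lambda_1>0$, and \eqref{rstar} gives $r^*=1/2$. On the other hand, $-f_1$ has two minimizers on $\Sp_r$ for $r>1/4$. Thus the convexity for $1/4<r\le1/2$ follows neither from uniqueness of minimizers nor from any condition that ignores the radius.
\end{rem}

\begin{rem}\rm
The matrix $E$ must belong to the SDC collection. The map $(x_1^2,x_2^2)$ with $K=\{0\}$ satisfies $({\rm E_2})$ trivially, but it sends the curve $x_1^2+x_1x_2+x_2^2=1$ onto an ellipse, which is a nonconvex curve.
\end{rem}

The minimization in \eqref{rstar} cannot be replaced by a polynomial-time test for all $m$, unless ${\rm P}={\rm NP}$. We use the NP-complete problem {\sc Partition}: given positive integers $w_1,\ldots,w_N$ with sum $W$, is there $t\in\{0,1\}^N$ with $w^Tt=W/2$?

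\begin{prop}
Given rational $A$, $B$ and $r^2$, it is coNP-hard to decide whether $F(\Sp_r)$ is convex.
\end{prop}
\begin{proof}
Identify the space of multipliers with $\{\lambda=(\lambda_0,\tau,t)\in\R^{N+2}:w^Tt=W\tau/2\}$, and regard the columns $a_j,b_j$ as linear forms in $\lambda$. Put $\delta=1/(4(N+W))$. Take one variable $x_0$ with $(a_0,b_0)=(0,\lambda_0)$. For each of the $2N$ forms $\ell\in\{t_i,\ \tau-t_i\}$, take three variables whose pairs $(a_j,b_j)$ are
$$(\ell,0),\qquad(\ell+\delta\tau,0),\qquad(\ell+\delta\tau,2\ell).$$
If $J(\lambda)\neq\{0\}$, it contains an index with $b_j=0$ and is free. The set $\{0\}$ is rigid, and $J(\lambda)=\{0\}$ exactly when all $2N$ forms $\ell$ are positive. In that case we may scale to $\tau=1$, and $\rho(\lambda)$ is finite exactly when $\lambda_0=0$. The polytope $T=\{t\in[0,1]^N:w^Tt=W/2\}$ contains $(1/2,\ldots,1/2)$, so by continuity
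$$(r^*)^2=\min_{t\in T}\sum_{i=1}^N\big(\psi(t_i)+\psi(1-t_i)\big),\qquad \psi(u)=\Big(\frac{u}{u+\delta}\Big)^2 .$$
If a partition exists, this is less than $N$. If none exists, every $t\in T$ has a coordinate in $[\frac1{2W},1-\frac1{2W}]$, since otherwise rounding $t$ gives a partition. Using $\psi(u)\ge1-2\delta/u$ for $u>0$, we get
$$(r^*)^2\ge N(1-4\delta)+(1-4\delta W)=N .$$
By Theorem \ref{main}, the range for $r^2=N$ is convex exactly when no partition exists.
\end{proof}

\section{The convexity problem over the whole space}

Now let $X=\R^n$ and $\RR=\RR(\R^n)$. We call the system {\em definite} if $Q(\bar\lambda)\succ0$ for some $\bar\lambda\in K^*$. We settle this case first, and then show how a general system splits into a definite one and a remaining core.

In the definite case, a small perturbation makes $\bar\lambda$ positive on every $a_j$ and every $k_l$. So the polyhedral cone
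$$D={\rm cone}\{a_1,\ldots,a_n,k_1,\ldots,k_p\}$$
is pointed. For each extreme ray of $D$ that is not contained in $K$, we call the set $J$ of indices $j$ with $a_j$ on that ray a {\em class}, and we write $a^J$ for a generator of the ray. The classes are nonempty and disjoint. Put
$$\Omega(y)=\{x:\ y-F(x)\in D\}=\{x:\ \exists z\ge x\circ x,\ y-Az-Bx\in K\}.$$
This set is second-order cone representable. It is compact because it is closed and $\bar\lambda^TF(x)\le\bar\lambda^Ty$ on it.

\begin{thm}\label{whole}
For a definite SDC system, the following four statements are equivalent.
\begin{itemize}
\item[]$({\rm W_1})$~$\RR$ is convex.
\item[]$({\rm W_2})$~There is no class $J$ with both of the following properties: the vectors $a^J$ and $b_j$, $j\in J$, are linearly independent; and some $\lambda$ orthogonal to them is positive on all $a_i$, $i\notin J$, and on all $k_l$.
\item[]$({\rm W_3})$~Every class $J$ has a nonzero $v^J\in\R^J$ with $Bv^J\in D+\R a^J$.
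\item[]$({\rm W_4})$~There is $c\in\R^n$ such that, for every $y$, every minimizer $x$ of $c^Tx$ over $\Omega(y)$ satisfies $y-F(x)\in K$.
\end{itemize}
Moreover, $O(n)$ linear programs decide these statements and produce $c$.
\end{thm}

The sufficiency of $({\rm W_2})$ or $({\rm W_3})$ is close to the exactness tests of Burer and Ye \cite{BY} and of Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK,WK2}, and we do not claim its idea. What is added is that the test is necessary, that only extreme rays need inspection, and that one vector $c$ serves all $y$.

\begin{proof}
$({\rm W_1})\Rightarrow({\rm W_2})$. Suppose that such $J$ and $\lambda$ exist. The minimizers of $\lambda^Ty$ over $\RR$ form a translate of $F(\R^J)$, so $F(\R^J)$ is convex. For $j\in J$ it contains $a_j\pm b_j$, hence $a_j=F(u)$ for some $u\in\R^J$. Then $Bu\in\R a^J$, and linear independence gives $u=0$. So $a_j=0$, contrary to definiteness.

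$({\rm W_2})\Rightarrow({\rm W_3})$. Suppose that $({\rm W_3})$ fails for $J$. Then $a^J$ and the $b_j$, $j\in J$, are linearly independent, and their span $V$ satisfies $V\cap D=\R_+a^J$. Let $P$ be the convex hull of the $a_i$, $i\notin J$, and all the $k_l$. None of these points lies on the extreme ray $\R_+a^J$, so $P$ misses that ray. Since $P\subset D$, it misses $V$. Separation gives $\lambda\perp V$ that is positive on $P$; take $\lambda=0$ if $P$ is empty. Hence $({\rm W_2})$ fails.

$({\rm W_3})\Rightarrow({\rm W_4})$. Put $c=\sum_Jv^J$, the sum being over the classes. Let $x$ minimize $c^Tx$ over $\Omega(y)$, and suppose that $y-F(x)\notin K$. The cone $D$ is generated by its extreme rays, so
$$y-F(x)=sa^J+d\qquad\hbox{for some class }J,\ s>0,\ d\in D .$$
Write $Bv^J=d'+\sigma a^J$ with $d'\in D$. All $a_j$, $j\in J$, are multiples of $a^J$. Hence
$$y-F(x-tv^J)=(s+O(t))\,a^J+d+td'\in D$$
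for small $t>0$. But $c^T(x-tv^J)=c^Tx-t\|v^J\|^2$, which contradicts the choice of $x$.

$({\rm W_4})\Rightarrow({\rm W_1})$. The set $\{y:\Omega(y)\ne\emptyset\}=\{Az+Bx:z\ge x\circ x\}+K$ is convex and contains $\RR$. By $({\rm W_4})$ and the compactness of $\Omega(y)$, it equals $\RR$.

Finally, $O(n)$ linear programs identify the classes. A nonzero $v^J$ can be scaled so that one of its entries is $\pm1$, so $({\rm W_3})$ takes at most $2|J|$ linear programs for the class $J$.
\end{proof}

For three functions, the case raised in \cite{NNLS}, the criterion has a closed form.

\begin{cor}
Let $m=3$, $n\ge3$, and let $Q_1,Q_2,Q_3$ be SDC with a positive definite linear combination. Then $F(\R^n)$ is nonconvex if and only if, for some $j$, the numbers
$$\det(a_j,b_j,a_i),\qquad i\ne j,$$
are all positive or all negative.
\end{cor}
\begin{proof}
Let $J$ and $\lambda$ violate $({\rm W_2})$ for $K=\{0\}$. Linear independence gives $|J|\le2<n$, so $\lambda\ne0$, and this forces $J=\{j\}$. Then $\lambda$ is a nonzero multiple of $a_j\times b_j$, and the determinants have one strict sign. Conversely, if they have one strict sign, then one of $\pm a_j\times b_j$ exposes the ray $\R_+a_j$ of $D$. So $\{j\}$ is a class that violates $({\rm W_2})$.
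\end{proof}

We now drop definiteness. Let $\Gamma$ be the convex cone of all $\lambda\in K^*$ for which $\lambda^TF$ is bounded below. Choose $\lambda^0\in\Gamma$ positive on as many of the vectors $a_j,k_l$ as possible, and put
$$I=\{j:(\lambda^0)^Ta_j=0\},\qquad K_0=K\cap(\lambda^0)^\perp,\qquad L={\rm span}(\{a_j,b_j:j\in I\}\cup K_0).$$
Since $\Gamma$ is closed under addition, every $\lambda\in\Gamma$ vanishes on $K_0$ and on the $a_j$, $j\in I$. Boundedness then makes it vanish on all of $L$. We call $\RR_0=F(\R^I)+K_0\subset L$ the {\em core}. The variables outside $I$ and the image of $K$ form a system with values in $\R^m/L$. The multiplier $\lambda^0$ shows that this {\em quotient system} is definite and has a pointed cone.

\begin{thm}\label{core}
For any SDC system, $\RR$ is convex if and only if $\RR_0=L$ and the quotient system satisfies $({\rm W_3})$. If no nonzero $\lambda\in K^*$ has $Q(\lambda)\succeq0$, then $\RR=\R^m$. In general, deciding the convexity of $\RR$ is NP-hard.
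\end{thm}
\begin{proof}
We first show that ${\rm conv}\,\RR_0=L$. Otherwise some nonzero $\eta\in L$ has $\eta^Ty$ bounded below on $\RR_0$. Then $\lambda^0+\varepsilon\eta\in\Gamma$ for small $\varepsilon>0$, although it does not vanish on $L$. This is impossible.

The minimizers of $(\lambda^0)^Ty$ over $\RR$ form a translate of $\RR_0$, so the convexity of $\RR$ forces $\RR_0=L$. When $\RR_0=L$, we have $\RR=\RR+L$, and $\RR$ is convex exactly when its image in $\R^m/L$ is. Theorem \ref{whole} gives the first statement.

Under the hypothesis of the second statement, the $a_j$ and $k_l$ generate $\R^m$ as a cone. So $A(x\circ x)+\sum_lt_lk_l=0$ for some $x,t$ with positive entries, and the derivative of the left side in $(x,t)$ is onto there. Given $y$, the implicit function theorem solves
$$A(x\circ x)+\varepsilon Bx+\sum_lt_lk_l=\varepsilon^2y,\qquad t>0,$$
for small $\varepsilon>0$. Dividing by $\varepsilon^2$ gives $y\in F(x/\varepsilon)+K$.

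For the last statement, take an instance of {\sc Partition}, variables $x_0,\ldots,x_N$, the cone $K=\R_+^{N+1}\times\{0\}$, and
$$f_j=x_j^2-x_0^2\ \ (1\le j\le N),\quad f_{N+1}=\Big(N-\frac1W\Big)x_0^2-\sum_{j=1}^Nx_j^2,\quad f_{N+2}=\sum_{j=1}^Nw_jx_j .$$
For $s\in\{\pm1\}^N$ and $\theta<1$ close to $1$, the forms $f_1,\ldots,f_{N+1}$ are negative at $u=(1,\theta s)$. The midpoints of $F(x\pm tu)$, with $x$ arbitrary and $t\to\infty$, show that ${\rm conv}\,\RR=\R^{N+2}$. If $w^Ts=0$, the points $F(x+tu)$ themselves show that $\RR=\R^{N+2}$.

Conversely, if $\RR$ is convex, it contains $(-1,\ldots,-1,0)$. A corresponding $x$ has $x_0\ne0$. After scaling to $x_0=1$, we get $|x_j|<1$ and $\sum_j(1-x_j^2)<1/W$. So $s_j={\rm sign}\,x_j$ satisfies $|s_j-x_j|<1/W$. The integer $w^Ts$ then has absolute value less than $1$, and $s$ gives a partition.
\end{proof}

\section{Consequences of the criteria for quadratic optimization}

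Let $K=\R^p_+\times\{0\}^{m-p}$ with $p\ge1$, and consider
$${\rm(P}_y{\rm)}\qquad\begin{array}{ll}\min&f_1(x)\\ {\rm s.t.}&f_i(x)\le y_i\ \ (2\le i\le p),\quad f_i(x)=y_i\ \ (p<i\le m),\quad x\in X .\end{array}$$
Its second-order cone (SOCP) relaxation \cite{BH} replaces each $x_j^2$, in the $f_i$ and in $\|x\|^2$, by a variable $z_j\ge x_j^2$. An infeasible problem has the value $+\infty$.

\begin{thm}\label{qcqp}
Let $X$ be $\Sp_r$ or $\Ba_r$ under the assumptions of Theorem \ref{main}, or let $X=\R^n$ under those of Theorem \ref{whole}. The following three statements are equivalent.
\begin{itemize}
\item[]$({\rm O_1})$~The convexity criterion of the respective theorem holds.
\item[]$({\rm O_2})$~For all $y_2,\ldots,y_m$, problem ${\rm(P}_y{\rm)}$ and its SOCP relaxation have the same value.
\item[]$({\rm O_3})$~For every $y\in\R^m$, the system $y-F(x)\in K$ has no solution in $X$ if and only if $\inf_{x\in X}\lambda^T(F(x)-y)>0$ for some $\lambda\in K^*$.
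\end{itemize}
\end{thm}
\begin{proof}
By the compactness of $X$, or by the coercivity of $\bar\lambda^TF$, the set $\RR(X)$ is closed and both problems attain their values when they are feasible. By separation, $({\rm O_3})$ is equivalent to the convexity of $\RR(X)$, which is $({\rm O_1})$.

The epigraph of the value of ${\rm(P}_y{\rm)}$, as a function of $y_2,\ldots,y_m$, is $\RR(X)$. For the relaxation, the epigraph is the convex set of all $Az+Bx+k$, with $k\in K$ and $(x,z)$ in the relaxation of $X$. Given such $(x,z)$, choose random variables $\xi_j=\pm\sqrt{z_j}$ with means $x_j$. Then $\xi\in X$, and $F(\xi)$ has mean $Az+Bx$. So the second epigraph is ${\rm conv}\,\RR(X)$, and $({\rm O_2})$ is also equivalent to convexity.
\end{proof}

Statement $({\rm O_3})$ is an $\mathcal S$-lemma for $m$ non-homogeneous functions, and in these settings its hypothesis cannot be weakened. For $X=\R^n$, we also obtain a minimizer of ${\rm(P}_y{\rm)}$. We let $y_1$ be the value of the relaxation and solve the second SOCP in $({\rm W_4})$. Over an ellipsoid our proof uses Brouwer's theorem, and it gives no polynomial-time method for recovering a minimizer.

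For two constraints, one of which is the ball, Theorem \ref{qcqp} becomes explicit. Write $b_j=(b_{1j},b_{2j})^T$ and $\lambda^j=(|b_{2j}|,|b_{1j}|)^T$.

\begin{cor}
Let $Q_1,Q_2$ be diagonal. The SOCP relaxation of
$$\min\{f_1(x):\ f_2(x)\le y,\ \|x\|\le r\}$$
has the correct value for every $y\in\R$ if and only if
$$\sum_{i\ne j}\left(\frac{(\lambda^j)^Tb_i}{2(\lambda^j)^T(a_i-a_j)}\right)^2\ge r^2$$
for every $j$ such that $b_{1j}b_{2j}<0$, $(\lambda^j)^Ta_j<0$, and $(\lambda^j)^Ta_j<(\lambda^j)^Ta_i$ for all $i\ne j$.
\end{cor}
\begin{proof}
Here $K=\R^2_+$. A set $J$ is rigid exactly when $B$ is injective on $\R^J$ and $B(\R^J)\cap\R^2_+=\{0\}$. This means that $J=\{j\}$ with $b_{1j}b_{2j}<0$. A nonzero $\lambda\ge0$ with $J(\lambda)=\{j\}$ has $\rho(\lambda)<\infty$ exactly when it is a positive multiple of $\lambda^j$. The displayed sum is $\rho(\lambda^j)^2$, so Theorems \ref{main}(ii) and \ref{qcqp} apply.
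\end{proof}

Our criteria concern all right-hand sides at once. We finish by showing that SDC by itself imposes no structure once some right-hand sides are fixed, even when the number of constraints is bounded. We use Motzkin's theorem \cite{Motzkin}: every semialgebraic subset of $\R^m$ is the projection of the real zero set of a polynomial in $m+1$ variables.

\begin{prop}
Every semialgebraic set $Y\subset\R^m$ is a coordinate projection of the solution set of at most $3\cdot5^{m+1}$ quadratic equations with diagonal Hessians.
\end{prop}
\begin{proof}
Let $Y$ be the projection of $\{t\in\R^{m+1}:P(t)=0\}$, where $P$ has degree less than $2d$ in each variable. Partial fractions in each variable give
$$\frac{P(t)}{\prod_{i}\prod_{s=1}^d(t_i^2+s)}=\sum_{\sigma\in\{1,\ldots,d\}^{m+1}}\frac{N_\sigma(t)}{D_\sigma(t)},\qquad D_\sigma(t)=\prod_i(t_i^2+\sigma_i)>0,$$
where $N_\sigma$ has degree at most one in each variable. So $P(t)=0$ if and only if there are numbers $x_\sigma$ with
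$$\sum_\sigma x_\sigma=0,\qquad H(t,x):=\sum_\sigma\big(D_\sigma(t)x_\sigma-N_\sigma(t)\big)^2=0 .$$
The polynomial $H$ has degree at most four in each $t_i$. Its $M=5^{m+1}$ coefficients with respect to $t$ are quadratic functions of $x$ with diagonal Hessians. Introduce a variable for each coefficient, which takes $M$ equations. Horner's rule evaluates $H$ from them in $M-1$ steps of the form $u=t_iu'+u''$. With a new variable $v$, each step is expressed by the two equations
$$v=t_i+u',\qquad 2u=v^2-t_i^2-(u')^2+2u'' .$$
Adding $\sum_\sigma x_\sigma=0$ and setting the final value to zero gives $3M$ equations.
\end{proof}

In particular, $Y$ may be the joint range of any $m$ quadratic functions, SDC or not, since that range is semialgebraic. The number of variables then depends on the functions, but the number of equations depends only on $m$.

\end{document}
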